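# Exact minimax sample amplification for Gaussians with unknown covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample amplifier turns $n$ independent draws from an unknown distribution into $n+m$ points that look like independent draws. We determine the exact minimax total variation error of this task for $d$-dimensional Gaussians with unknown covariance, for every $n$, $m$ and $d$. The optimum is attained by rescaling the columns of a Cholesky factor. As $d\to\infty$, the error approaches $2\Phi\big(\frac m4\sqrt{-\log(1-d^2/n^2)}\big)-1$, uniformly in $m$ and $n>d$. We also show that amplifiers which must keep the original data have a sharp threshold at the much larger sample size $d^2/(8\log d)$.

## 1 Introduction

Generative models are often used to enlarge datasets. Axelrod, Garg, Sharan and Valiant [1] asked when this can be done so well that a verifier who knows the true distribution cannot detect it. They called the task sample amplification and showed that it can need far fewer samples than learning. They left open the case of Gaussians with unknown mean and covariance. Axelrod, Garg, Han, Sharan and Valiant [2] later showed that the number of points which can be added in this model is of order $n/d$, and they found the exact minimax error when the covariance is known. For unknown covariance, the exact error and an optimal amplifier have, to our knowledge, remained undetermined. This paper finds both.

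### 1.1 Our contributions

All results hold whether the mean is known or unknown.

1. We give the exact minimax total variation error for all $n,m,d$, together with an optimal amplifier and a verifier that certifies its optimality. For Kullback–Leibler divergence, the minimax error and an optimal amplifier have closed forms.
2. We find the high-dimensional limit of the error, uniformly over all sample sizes. This gives the sample complexity with its sharp constant. It also shows that preserving the sample covariance, as in [2], is strictly suboptimal when $n$ is proportional to $d$.
3. We show that adding a synthetic point to an unaltered dataset becomes possible at $n=(1+o(1))\,d^2/(8\log d)$. Below this threshold the minimax error tends to one for every positive number of added points.

### 1.2 Related works

The minimax amplification error is Le Cam's deficiency of $n$ observations with respect to $n+m$ observations [3]. Torgersen [4] studied deficiencies of translation experiments by invariance, Helgeland [5] treated one-parameter exponential families, and Mammen [6] gave general bounds. Amplifiers have recently been applied to probability estimation [7].

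The closest work is [2]. From it we take the idea of modifying a sufficient statistic and then resampling the data. Its lower bounds compare estimation risks at two sample sizes, and for covariance they use triangular invariance and the estimator of James and Stein [8]. Our verifier is of the same type. The new step is a saddle-point argument, based on the inequalities of Anderson [9] and Prékopa [10], which makes the upper and lower bounds equal.

For known covariance, [1] showed that amplifiers which keep their input need order $d/\log d$ samples. Our result for unknown covariance adapts their leave-one-out viewpoint and uses the split-and-shuffle construction of [1, 2].

## 2 An amplifier based on a rescaled Cholesky factor

Let $b\in\{0,1\}$ indicate whether the mean is unknown, and put
$$\mathcal P_0=\{\mathcal N(0,\Sigma):\Sigma\succ0\},\qquad \mathcal P_1=\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d,\ \Sigma\succ0\}.$$
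Fix $n,m,d\ge1$ and write $N=n+m$. An amplifier $A$ is any Markov kernel from $(\mathbb R^d)^n$ to $(\mathbb R^d)^N$. The minimax error is
$$\varepsilon^*(n,m,d)=\inf_A\sup_{P\in\mathcal P_b}\mathrm{TV}(AP^n,P^N).\tag{2.1}$$

Suppose that $n\ge d+b$. Let $\bar x$ be the sample mean if $b=1$, and zero if $b=0$. Write
$$\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)^\top=TT^\top,$$
where $T$ is lower triangular with positive diagonal. For $s\in(0,\infty)^d$, the amplifier $A_s$ outputs the rows of
$$X'=\mathbf 1_N\bar x^\top+O\,\mathrm{diag}(s)\,T^\top.\tag{2.2}$$
Here $O$ is an independent, uniformly random $N\times d$ matrix with orthonormal columns. When $b=1$, its columns are also required to be orthogonal to $\mathbf 1_N$.

Define
$$a_j=n-b-j+1,\qquad \nu_j=a_j+d-j,\qquad j=1,\dots,d.$$
Appendix A shows that $A_s$ has the same total variation error at every $P\in\mathcal P_b$. This error is
$$F(s)=1-\frac1{2\pi}\int_{-\infty}^\infty\frac{H_s(\frac12+it)}{\frac14+t^2}\,dt,\tag{2.3}$$
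where, with principal branches,
$$H_s(u)=\left(\frac{(N/n)^u}{1+um/n}\right)^{bd/2}\prod_{j=1}^d\frac{\Gamma(\frac{a_j+um}2)}{\Gamma(\frac{a_j}2)^{1-u}\,\Gamma(\frac{a_j+m}2)^u}\cdot\frac{s_j^{u(\nu_j+m)}}{(1-u+us_j^2)^{(\nu_j+um)/2}}.\tag{2.4}$$

### Effect of finite sample size

**Theorem 1.** *If $n<d+b$, then $\varepsilon^*(n,m,d)=1$. If $n\ge d+b$, then*
$$\varepsilon^*(n,m,d)=\min_{s\in(0,\infty)^d}F(s).$$
*The function $F$ is differentiable and attains its minimum. Every stationary point $s$ is a global minimizer and has all $s_j>1$. For such an $s$, the amplifier $A_s$ is minimax.*

*Proof.* Given in Appendix C. ∎

The optimal scales for total variation are thus specified by $d$ equations. For KL divergence they are explicit. Put
$$s_j^\circ=\sqrt{1+m/\nu_j}.$$
With this choice, the input and the output have the same James–Stein covariance estimate $T\,\mathrm{diag}(1/\nu_j)\,T^\top$, each computed with the weights for its own sample size. Below, $\psi$ is the digamma function and $\Phi$ is the standard normal distribution function.

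**Theorem 2.** *For $n\ge d+b$, the amplifier $A_{s^\circ}$ minimizes $\sup_{P\in\mathcal P_b}\mathrm{KL}(P^N\|AP^n)$ over all amplifiers. The minimum is*
$$\sum_{j=1}^d\left[\frac m2\psi\Big(\frac{a_j+m}2\Big)-\log\frac{\Gamma(\frac{a_j+m}2)}{\Gamma(\frac{a_j}2)}+\frac{\nu_j}2\log\Big(1+\frac m{\nu_j}\Big)-\frac m2\right]+\frac{bd}2\left[\log\frac Nn-\frac mN\right].\tag{2.5}$$

*Proof.* Given in Appendix C. ∎

**Theorem 3.** *Let*
$$\sigma=\frac m2\sqrt{-\log(1-d^2/n^2)}\quad\text{for }n>d,\qquad \sigma=\infty\quad\text{for }n\le d.$$
*Then*
$$\lim_{d\to\infty}\ \sup_{n,m\ge1}\big|\varepsilon^*(n,m,d)-\big(2\Phi(\sigma/2)-1\big)\big|=0.\tag{2.6}$$
*The same holds with $F(s^\circ)$ in place of $\varepsilon^*$, over $n\ge d+b$.*

*Proof.* Given in Appendix C. ∎

In particular, when $d\to\infty$ and $n/d\to1$, the error tends to one even for $m=1$.

**Lemma 4.** *Fix $\varepsilon\in(0,1)$, put $z=\Phi^{-1}(\frac{1+\varepsilon}2)$, and let $d\to\infty$. For fixed $m$, the least $n$ with $\varepsilon^*\le\varepsilon$ is*
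$$\frac{(1+o(1))\,d}{\sqrt{1-e^{-16z^2/m^2}}}.$$
*If $n/d\to\infty$, the largest $m$ with $\varepsilon^*\le\varepsilon$ is $(4z+o(1))\,n/d$.*

*Proof.* Solve $\sigma=2z$. The claims follow from the uniformity in (2.6) and the strict monotonicity of $\sigma$ in $m$ and in $n/d>1$. ∎

At error $0.1$, for example, one extra point requires about $2.12\,d$ samples.

The amplifier of [2] preserves the sample mean and covariance. This corresponds to the constant choice $s_j^2=1+m/(n-b)$.

**Lemma 5.** *Fix $m$, and let $d\to\infty$ with $d/n\to\alpha\in(0,1)$. The error of this constant choice tends to $2\Phi(\sigma_1/2)-1$, where*
$$\sigma_1^2=-\frac{m^2}4\log(1-\alpha^2)+\frac{m^2}2(\operatorname{artanh}\alpha-\alpha).$$
*This is strictly larger than the limit of $\varepsilon^*$.*

*Proof.* The limit is computed in Appendix C. The comparison holds because $\operatorname{artanh}\alpha>\alpha$. ∎

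## 3 Append-only amplifiers

The amplifier (2.2) replaces every input point. Data augmentation usually keeps the real data and adds synthetic points. Call an amplifier *append-only* if its output contains the $n$ inputs, in any order. Let $\varepsilon^+(n,m,d)$ be the value of (2.1) over this class.

**Theorem 6.** *Fix $\eta\in(0,1)$ and let $d\to\infty$.*

1. *If $n\ge(1+\eta)\,d^2/(8\log d)$, then $\varepsilon^+(n,1,d)\to0$.*
2. *If $n\le(1-\eta)\,d^2/(8\log d)$, then $\inf_{m\ge1}\varepsilon^+(n,m,d)\to1$.*

*Proof.* Given in Appendix D. ∎

The constant has a simple interpretation. A draw from a fitted Gaussian has log-likelihood ratio about $d^2/(4n)$ against the true distribution. Hiding it among $n$ real points conceals $\log n\approx2\log d$ nats. Keeping the original data therefore raises the sample requirement from order $d$ to within a logarithmic factor of the order $d^2$ needed for learning.

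Theorem 6 locates the threshold for the first synthetic point. It does not determine how many points can be appended just above that threshold. Another open direction is to find exact amplifiers for Gaussian graphical models, where a transitive symmetry group is generally unavailable.

## Appendix A. Foundations of Gaussian sample amplification

Throughout Appendices A and B, $n\ge d+b$. The facts about Gaussian samples and Wishart matrices that we use can be found in [11].

Let $G$ be the group of pairs $(T,v)$, where $T$ is lower triangular with positive diagonal and $v\in\mathbb R^d$. When $b=0$ we require $v=0$. The product is
$$(T,v)(M,w)=(TM,\ v+Tw).$$
Identify $\mathcal N(\mu,LL^\top)$ with $\theta=(L,\mu)\in G$.

For a sample $X$ of size $k\ge d+b$, the statistic $g(X)=(T,\bar x)$ is sufficient. Given this statistic, $X$ has the law of $\mathbf 1_k\bar x^\top+OT^\top$, where $O$ is a uniform frame as in (2.2) with $k$ rows. Bartlett's decomposition gives $g(X)=\theta U_k$, where $U_k=(Z,\zeta)$ has independent components
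$$Z_{jj}^2\sim\chi^2_{k-b-j+1},\qquad Z_{ij}\sim\mathcal N(0,1)\ \ (i>j),\qquad \zeta\sim\mathcal N(0,bI/k).$$
Unless stated otherwise, a random pair $(Z,\zeta)$ has the law of $U_n$.

Let $Q$ be the law of $U_N$, and let $Q_s$ be the law of $(Z\,\mathrm{diag}(s),\zeta)$. The output of $A_s$ has statistic $(T\,\mathrm{diag}(s),\bar x)$. Given this statistic, it has the same conditional law as a true sample. Hence, for every $P\in\mathcal P_b$,
$$\mathrm{TV}(A_sP^n,P^N)=\mathrm{TV}(Q_s,Q),\qquad \mathrm{KL}(P^N\|A_sP^n)=\mathrm{KL}(Q\|Q_s).\tag{A.1}$$

Define
$$R_j=\sum_{i\ge j}Z_{ij}^2,\qquad B_j=Z_{jj}^2/R_j.$$
Under $U_n$,
$$R_j\sim\chi^2_{\nu_j},\qquad B_j\sim\mathrm{Beta}\Big(\frac{a_j}2,\frac{d-j}2\Big)\ \ (j<d),\qquad B_d=1.\tag{A.2}$$
These variables, the vector $\zeta$, and the uniformly distributed directions of the subdiagonal parts of the columns are mutually independent. Under $Q$, both $a_j$ and $\nu_j$ increase by $m$. Under $Q_s$, the only change from $U_n$ is that $R_j$ is multiplied by $s_j^2$.

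The Lebesgue density of column $j$ under $Q_s$ is
$$\frac{s_j^{-\nu_j}\,Z_{jj}^{a_j-1}\,e^{-R_j/(2s_j^2)}}{2^{a_j/2-1}\,\Gamma(a_j/2)\,(2\pi)^{(d-j)/2}}.\tag{A.3}$$
With $c_j=1-s_j^{-2}$, the log-likelihood ratio $\ell_s=\log(dQ/dQ_s)$ is therefore
$$\ell_s(Z,\zeta)=\kappa(s)+m\sum_j\log Z_{jj}-\frac12\sum_jc_jR_j-\frac m2|\zeta|^2,\tag{A.4}$$
where
$$\kappa(s)=\sum_j\left[\nu_j\log s_j-\frac m2\log2-\log\frac{\Gamma(\frac{a_j+m}2)}{\Gamma(\frac{a_j}2)}\right]+\frac{bd}2\log\frac Nn.$$

For $p\ge0$ and $\gamma>-1$, direct integration gives
$$\mathbb E\big[Z_{jj}^pe^{-\gamma R_j/2}\big]=2^{p/2}\,\frac{\Gamma(\frac{a_j+p}2)}{\Gamma(\frac{a_j}2)}\,(1+\gamma)^{-(\nu_j+p)/2}.\tag{A.5}$$
Take $p=um$ and $\gamma=u(s_j^2-1)$, and integrate also over $\zeta$. This yields $\mathbb E_{Q_s}e^{u\ell_s}=H_s(u)$ for $u\in[0,1]$. The identity extends analytically to $0<\operatorname{Re}u<1$. Finally,
$$\mathrm{TV}(Q_s,Q)=1-\mathbb E_{Q_s}\min(1,e^{\ell_s}),\qquad \min(1,e^x)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{(1/2+it)x}}{\frac14+t^2}\,dt.$$
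Fubini's theorem now proves (2.3).

## Appendix B. Principle of invariant verification

Consider a verifier that sees the output $X'$ only through $\theta^{-1}g(X')$. We show that against it, an arbitrary amplifier does no better than a fixed right multiplication in $G$. For verifiers built from (A.4), we then reduce the choice of multiplier to a log-concave problem.

We use three published results.

- **Følner property [12].** Let $\lambda$ be a right Haar measure on an amenable locally compact group. For every compact $C$ containing the identity and every $\eta>0$, there is a compact $D$ with $\lambda(D)>0$ and $\lambda(DC)\le(1+\eta)\lambda(D)$. Our group $G$ is solvable, hence amenable.
- **Anderson's inequality [9].** If $\xi$ is a centered Gaussian vector and $w$ is fixed, then $|\xi+w|^2$ stochastically dominates $|\xi|^2$.
- **Prékopa's theorem [10].** Marginals of log-concave functions are log-concave. In particular, convolving a bounded log-concave function with a log-concave density gives a log-concave function.

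The first lemma is the classical Hunt–Stein averaging argument, in the form we need. We set $\varphi(\theta^{-1}g(X'))=0$ when $X'$ has a singular scatter matrix.

**Lemma 7.** *For every amplifier and every bounded measurable $\varphi:G\to[0,\infty)$,*
$$\inf_{\theta\in G}\mathbb E_\theta\,\varphi\big(\theta^{-1}g(X')\big)\le\sup_{h\in G}\mathbb E\,\varphi(U_nh).$$

*Proof.* We may assume $\varphi\le1$. Denote the right side by $\beta$. By sufficiency, the law of $g(X')$ given $g(X)=g$ is a sub-probability kernel $\Pi(g,dg')$ on $G$ that does not depend on $\theta$.

Choose a compact $C$ containing the identity with $\mathbb P(U_n\in C)\ge1-\eta$, and let $D$ be given by the Følner property. Substitute $g=\theta U_n$ and use right invariance:
$$\begin{aligned}
&\int_D\mathbb E\Big[\mathbf 1_C(U_n)\int\varphi(\theta^{-1}g')\,\Pi(\theta U_n,dg')\Big]\lambda(d\theta)\\
&\qquad=\mathbb E\Big[\mathbf 1_C(U_n)\int_{DU_n}\int\varphi(U_ng^{-1}g')\,\Pi(g,dg')\,\lambda(dg)\Big]\\
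&\qquad\le\int_{DC}\int\mathbb E\,\varphi(U_ng^{-1}g')\,\Pi(g,dg')\,\lambda(dg)\ \le\ \beta\,\lambda(DC).
\end{aligned}$$
The average of $\mathbb E_\theta\varphi(\theta^{-1}g(X'))$ over $\theta\in D$ is thus at most $\eta+(1+\eta)\beta$. Let $\eta\to0$. ∎

**Lemma 8.** *Suppose that all $s_j\ge1$. Let $h=(M,v)\in G$ and $t_j=M_{jj}$. Then $\ell_s(U_nh)$ is stochastically dominated by $\ell_s(Z\,\mathrm{diag}(t),\zeta)$.*

*Proof.* We have $U_nh=(ZM,\zeta+Zv)$. The matrices $ZM$ and $Z\,\mathrm{diag}(t)$ have the same diagonal.

The vector $\zeta$ enters (A.4) only through $-\frac m2|\zeta+Zv|^2$. Conditionally on $Z$, Anderson's inequality shows that deleting $Zv$ makes the expression stochastically larger.

Let $\xi_j$ be the subdiagonal part of column $j$ of $Z$. The corresponding part of $ZM$ is $t_j\xi_j+w_j$, where $w_j$ depends only on columns $j+1,\dots,d$ of $Z$. We delete $w_1,w_2,\dots$ in this order. Once $Zv,w_1,\dots,w_{j-1}$ have been deleted, $\xi_j$ enters only through $-\frac12c_j|t_j\xi_j+w_j|^2$, and $c_j\ge0$. Conditionally on all variables other than $\xi_j$, deleting $w_j$ again makes the expression stochastically larger. After the last deletion it equals $\ell_s(Z\,\mathrm{diag}(t),\zeta)$. ∎

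**Lemma 9.** *Suppose that all $s_j\ge1$. Then*
$$p_s(y)=\mathbb P\big(\ell_s(Z\,\mathrm{diag}(e^{y}),\zeta)>0\big)$$
*is a log-concave function of $y\in\mathbb R^d$, where $e^y$ is taken coordinatewise.*

*Proof.* Put $\rho_j=\frac12\log R_j$. Its density is proportional to $\exp(\nu_j\rho_j-e^{2\rho_j}/2)$, which is log-concave. By (A.4),
$$\ell_s(Z\,\mathrm{diag}(e^y),\zeta)=\omega(\rho+y)-\frac m2V,$$
where
$$\omega(x)=\kappa(s)+\sum_j\Big(mx_j-\frac{c_j}2e^{2x_j}\Big),\qquad V=|\zeta|^2-\sum_{j<d}\log B_j.$$
The function $\omega$ is concave, and $V$ is independent of $\rho$.

We claim that $J(v)=\mathbb P(V<v)$ is log-concave. This is clear if $V=0$, which happens when $d=1$ and $b=0$. Otherwise, consider the independent summands of $V$.

- The density of $-\log B_j$ is proportional to $e^{-a_jx/2}(1-e^{-x})^{(d-j)/2-1}$ on $(0,\infty)$. It is log-concave for $j\le d-2$ and decreasing for $j=d-1$.
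- If $b=1$, the density of $|\zeta|^2$ is log-concave for $d\ge2$ and decreasing for $d=1$.

In every case, one summand has a decreasing density and all the others have log-concave densities. The distribution function of that one summand is concave on $[0,\infty)$, hence log-concave on $\mathbb R$. Convolving it with the other densities proves the claim.

Since $J$ is also nondecreasing, $x\mapsto J(2\omega(x)/m)$ is log-concave. Prékopa's theorem applied to $p_s(y)=\mathbb E\,J(2\omega(\rho+y)/m)$ completes the proof. ∎

## Appendix C. Minimax error from a saddle point

**Proof of Theorem 1 for $n\ge d+b$.** By (A.1), $\varepsilon^*\le\inf F$. The function $F$ is continuous and strictly less than one. It tends to one as $\max_j|\log s_j|\to\infty$, as the marginals of the $R_j$ show. It therefore attains its minimum.

Let $q$ and $q_s$ be the densities of $Q$ and $Q_s$, so that $F(e^y)=\int(q-q_{e^y})_+$. By (A.3),
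$$\partial_{y_j}q_{e^y}=(e^{-2y_j}R_j-\nu_j)\,q_{e^y}.$$
Locally in $y$, these derivatives have an integrable envelope. The set $\{\ell_s=0\}$ has measure zero, because $\ell_s$ is real analytic and nonconstant. By dominated convergence, $F$ is differentiable, and at $y=\log s$,
$$-\partial_{y_j}F(e^y)=\partial_{y_j}p_s(y)=\mathbb E\Big[(R_j-\nu_j)\,\mathbf 1\{\ell_s(Z\,\mathrm{diag}(s),\zeta)>0\}\Big].\tag{C.1}$$
Here $p_s$ is defined as in Lemma 9, for any $s$.

Let $s$ be a stationary point of $F$, so that (C.1) vanishes for every $j$. Suppose that $s_j\le1$ for some $j$. Condition on $\zeta$, on all the $B_i$, and on the $R_i$ with $i\ne j$. Up to a constant, the expression inside the indicator is
$$\frac m2\log R_j+\frac{1-s_j^2}2R_j.$$
This increases strictly from $-\infty$ to $\infty$. The event is therefore $\{R_j>r\}$ for some $r\in(0,\infty)$. Since $\mathbb E R_j=\nu_j$, we have $\mathbb E[(R_j-\nu_j)\mathbf 1\{R_j>r\}]>0$. This contradicts stationarity, so all $s_j>1$.

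Lemma 9 now applies. The function $p_s$ is log-concave, and at $\log s$ it is positive with zero gradient. Thus $\log s$ is a global maximizer. Let $\mathcal E=\{\ell_s>0\}$. By Lemma 8,
$$\sup_{h\in G}\mathbb P(U_nh\in\mathcal E)\le\sup_yp_s(y)=Q_s(\mathcal E).$$

Consider the verifier that accepts when $\theta^{-1}g(X')\in\mathcal E$. It accepts a true sample with probability $Q(\mathcal E)$ for every $\theta$. For any amplifier, Lemma 7 shows that the infimum over $\theta$ of its acceptance probability is at most $Q_s(\mathcal E)$. Hence
$$\varepsilon^*\ge Q(\mathcal E)-Q_s(\mathcal E)=F(s)\ge\min F\ge\varepsilon^*.\qquad∎$$

**Proof of Theorem 1 for $n<d+b$.** Let $k=n-b+1\le d$. Take all coordinates other than the $k$-th to be independent standard normals. Let $f\in\mathbb R^n$ consist of the first $k-1$ coordinates, together with a constant $1$ if $b=1$. Let the $k$-th coordinate be $\beta^\top f+\tau\xi$, where $\xi$ is an independent standard normal and $\tau>0$. Put the prior $\mathcal N(0,I_n)$ on $\beta$.

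The $n\times n$ design matrix $D$ of the input is almost surely invertible. Given the other coordinates, the vector of responses has marginal law $\mathcal N(0,DD^\top+\tau^2I)$. The input law, averaged over $\beta$, therefore converges in total variation as $\tau\to0$. So does the averaged output law of any fixed amplifier. Call its limit $P'$.

For a dataset of size $N$, let $\mathrm{RSS}$ be the residual sum of squares from regressing coordinate $k$ on $f$. For a true sample, $\mathrm{RSS}\sim\tau^2\chi^2_m$, so the event $\{0<\mathrm{RSS}<\tau\}$ has probability tending to one. These events decrease to the empty set, so their $P'$-probabilities tend to zero. The worst-case error of the amplifier is therefore one. ∎

**Proof of Theorem 2.** Write $\ell=\ell_{s^\circ}$, so that $c_j=m/(\nu_j+m)$. Under $Q$,
$$\mathbb E\log Z_{jj}^2=\log2+\psi\Big(\frac{a_j+m}2\Big),\qquad \mathbb ER_j=\nu_j+m,\qquad \mathbb E|\zeta|^2=\frac{bd}N.$$
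By (A.1) and (A.4), the error of $A_{s^\circ}$ is $\mathbb E_Q\ell$, which equals (2.5).

For the lower bound, (A.5) gives, as a function of $t$,
$$\mathbb E\,e^{\ell(Z\,\mathrm{diag}(t),\zeta)}\ \propto\ \prod_jt_j^m(1+c_jt_j^2)^{-(\nu_j+m)/2}.$$
The product is maximized at $t=s^\circ$, where the left side equals one. By Lemma 8, $\mathbb E e^{\ell(U_nh)}\le1$ for all $h\in G$.

Take $\varphi=e^{\min(\ell,L)}$ for a constant $L$. For any amplifier $A$ and any $P$ with parameter $\theta$, Jensen's inequality gives
$$\mathrm{KL}(P^N\|AP^n)\ge\mathbb E_Q\log\varphi-\log\mathbb E_\theta\,\varphi(\theta^{-1}g(X')).$$
By Lemma 7, the supremum of the right side over $\theta$ is at least $\mathbb E_Q\min(\ell,L)$. Let $L\to\infty$. ∎

### The high-dimensional limit

We need a standard fact about Hellinger transforms.

**Lemma 10.** *Let $P_k,P_k'$ be mutually absolutely continuous, with $\ell_k=\log(dP_k'/dP_k)$. Suppose that, for some $0\le\sigma_0<\infty$,*
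$$\log\mathbb E_{P_k}e^{u\ell_k}\to-\tfrac12u(1-u)\sigma_0^2\qquad\text{for every }u\in[0,1].$$
*Then $\mathrm{TV}(P_k,P_k')\to2\Phi(\sigma_0/2)-1$.*

*Proof.* Tilt $P_k$ by $e^{\ell_k/2}$ and normalize. Under the tilted law, the moment generating function of $\ell_k$ converges on $[-\frac12,\frac12]$ to that of $\mathcal N(0,\sigma_0^2)$. Hence $\ell_k$ converges weakly to this normal law. With $\xi$ standard normal,
$$1-\mathrm{TV}(P_k,P_k')=\mathbb E_{P_k}\big[e^{\ell_k/2}e^{-|\ell_k|/2}\big]\to e^{-\sigma_0^2/8}\,\mathbb Ee^{-\sigma_0|\xi|/2}=2\Phi(-\sigma_0/2).\qquad∎$$

**Proof of Theorem 3.** Theorem 1 covers $n<d+b$, so assume $n\ge d+b$.

*Step 1: reduction to the variables $B_j$.* Let $\delta$ be the total variation distance between the laws of $(B_1,\dots,B_d)$ at sample sizes $n$ and $N$. Column scaling leaves these variables unchanged. Thus $F(s)\ge\delta$ for every $s$, and Theorem 1 gives $\varepsilon^*\ge\delta$.

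For the other components, $\psi'(x)\le1/x+1/x^2$ gives
$$\mathrm{KL}\Big(\chi^2_{\nu+m}\,\Big\|\,\big(1+\tfrac m\nu\big)\chi^2_\nu\Big)=\int_0^{m/2}t\Big[\psi'\big(\tfrac\nu2+t\big)-\frac1{\nu/2+t}\Big]dt\le\frac{m^2}{2\nu^2}.$$
The KL divergence contributed by $\zeta$ is at most $dm^2/(4n^2)$. Both $\nu_j$ and $n$ are at least $a_d$. Independence and Pinsker's inequality therefore give
$$\delta\le\varepsilon^*\le F(s^\circ)\le\delta+\frac{m\sqrt d}{a_d}.\tag{C.2}$$

*Step 2: the Hellinger transform.* Let $\Lambda=\prod_jB_j$ and $K(t)=\log\mathbb E\Lambda^{t/2}$. By (A.2), the likelihood ratio between the two laws in Step 1 is $\Lambda^{m/2}e^{-K(m)}$. The logarithm of its $u$-th moment is
$$K(um)-uK(m)=-\tfrac12u(1-u)\,m^2K''(t)\quad\text{for some }t\in[0,m].\tag{C.3}$$
The moments of the beta distribution give
$$K''(t)=\frac14\sum_j\Big[\psi'\Big(\frac{a_j+t}2\Big)-\psi'\Big(\frac{\nu_j+t}2\Big)\Big].$$

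Put $w=a_d+t\ge1$ and
$$f(x)=\frac1{w+x}-\frac1{w+2x}.$$
The series $-\psi''(x)=2\sum_{k\ge0}(x+k)^{-3}$ lies between $x^{-2}$ and $x^{-2}(1+2/x)$. Integrating this bound and setting $i=d-j$, we obtain
$$\frac12\sum_{i=0}^{d-1}f(i)\le K''(t)\le\Big(1+\frac4w\Big)\frac12\sum_{i=0}^{d-1}f(i).\tag{C.4}$$
The function $f$ is nonnegative and unimodal. Its sum therefore differs from $\int_0^df$ by at most $2\max_{[0,d]}f$. Evaluating the integral gives
$$\left|\sum_{i=0}^{d-1}f(i)+\frac12\log\Big(1-\frac{d^2}{(w+d)^2}\Big)\right|\le2\min\Big(\frac1w,\frac d{w^2}\Big).\tag{C.5}$$

It suffices to prove (2.6) along sequences with $d\to\infty$, $d/n\to\alpha\in[0,1]$ and $\sigma\to\sigma_0\in[0,\infty]$.

*Step 3: finite $\sigma_0$.* Since $m\ge1$, we have $\alpha<1$. Since $\sigma\ge md/(2n)$, we have $m=O(n/d)$. Uniformly for $t\in[0,m]$, it follows that $w\asymp n$ and $w+d=n(1+o(1))$. The logarithm in (C.5) has order $d^2/n^2$, while the error is $O(d/n^2)$. Hence
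$$m^2K''(t)=(1+o(1))\,\sigma^2\qquad\text{uniformly on }[0,m].$$
By (C.3) and Lemma 10, $\delta\to2\Phi(\sigma_0/2)-1$. The last term of (C.2) is $O(d^{-1/2})$, so $\varepsilon^*$ and $F(s^\circ)$ have the same limit.

*Step 4: infinite $\sigma_0$.* We show that $\varepsilon^*\to1$, which also forces $F(s^\circ)\to1$. Note that $\varepsilon^*$ is nondecreasing in $m$, because output points can be discarded.

If $\alpha<1$, then $\sigma/m$ is bounded. For any fixed $L>0$, we can therefore lower $m$ so that $\sigma$ is bounded and at least $L$. Step 3 gives $\liminf\varepsilon^*\ge2\Phi(L/2)-1$. Let $L\to\infty$.

If $\alpha=1$, lower $m$ to one. By (C.4) and (C.5), $\min_{[0,1]}K''\to\infty$. The quantity $1-\delta$ is at most the Hellinger affinity, so (C.3) at $u=\frac12$ gives
$$1-\delta\le\exp\Big(-\frac18\min_{[0,1]}K''\Big)\to0.\qquad∎$$

**The limit in Lemma 5.** Put $n_0=n-b$ and $x=m/n_0$. We evaluate $\log H_s(u)$ from (2.4) for $s_j^2=1+x$ and $u\in[0,1]$.

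The factor due to the mean contributes $O(d/n^2)$. Taylor's theorem, $\psi'(y)=1/y+O(y^{-2})$ and $\sum_j1/a_j\to-\log(1-\alpha)$ show that the gamma factors contribute
$$\frac{m^2}4u(1-u)\log(1-\alpha)+o(1).$$
Since $\sum_j\nu_j=dn_0$, the remaining factors contribute
$$\frac{dn_0}2\big[u(1+x)\log(1+x)-(1+ux)\log(1+ux)\big]=\frac{m^2}4u(1-u)\,\alpha+o(1).$$
Lemma 10 applies with variance $\frac{m^2}2(-\log(1-\alpha)-\alpha)$, which equals $\sigma_1^2$. ∎

## Appendix D. Append-only threshold from Wishart conjugacy

**Proof of Theorem 6(1).** Let $r=\lceil(1+\eta/2)d^2/(8\log d)\rceil$. From the first $r+b$ points, fit the Gaussian $q=\mathcal N(\bar x,\hat\Sigma)$, where $\hat\Sigma$ is their scatter matrix divided by $r$. Draw $y\sim q$ and insert it at a uniformly random position among the remaining points. The resulting second block has size $k=n-r-b+1\ge d^{2-o(1)}$.

Let $p$ be the true density and $W=q/p$. Given the first block, the second has likelihood ratio $k^{-1}\sum_{i=1}^kW(y_i)$ with respect to $p^{\otimes k}$. We truncate $W$ at a level $t$, as is standard in importance sampling [13]. Under $p$, the variable $W\mathbf 1\{W\le t\}$ has variance at most $t$, and $W\mathbf 1\{W>t\}$ has mean $q(W>t)$. Averaging over the first block gives
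$$\mathrm{TV}\le\frac12\sqrt{t/k}+\mathbb P(W(y)>t).\tag{D.1}$$

By equivariance we may take $p=\mathcal N(0,I)$. Write $\hat\Sigma=ZZ^\top/r$, where $Z$ is the Bartlett factor with $r$ degrees of freedom. Given the first block, the mean of $\log W(y)$ is
$$\mathrm{KL}(q\|p)=\frac1{2r}\sum_{i>j}Z_{ij}^2+\frac12\sum_j\Big(\frac{Z_{jj}^2}r-1-\log\frac{Z_{jj}^2}r\Big)+\frac12|\bar x|^2.$$
The first term is $(1+o_{\mathbb P}(1))\,d^2/(4r)$. The other two are nonnegative. Since $\mathbb E\log\chi_a^2=\log a+O(1/a)$, their expectation is $O(d^3/r^2+d/r)=o(1)$.

The conditional variance of $\log W(y)$ is $\frac12\|\hat\Sigma-I\|_F^2+\bar x^\top\hat\Sigma\bar x$. Its expectation is $O(d^2/r)=O(\log d)$. Consequently,
$$\frac{\log W(y)}{\log d}\to\frac2{1+\eta/2}\quad\text{in probability}.$$
Take $t=d^\beta$ with $2/(1+\eta/2)<\beta<2$. Both terms in (D.1) then tend to zero. ∎

**Proof of Theorem 6(2).** Since $\mathcal P_0\subset\mathcal P_1$, it suffices to treat $b=0$. Fix $\gamma\in(0,\frac13)$ with $(1-3\gamma)^2>1-\eta/2$.

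If $m>\gamma d$, then $\sigma\ge\gamma d^2/(2n)\to\infty$. Theorem 3 gives $\varepsilon^+\ge\varepsilon^*\to1$, uniformly over such $m$. Assume from now on that $m\le\gamma d$. All estimates below are uniform in $n$, $m$ and the amplifier.

*The prior.* Put
$$n'=\Big\lceil(1-\eta/2)\frac{d^2}{8\log d}\Big\rceil,\qquad N'=n'+m.$$
For large $d$ we have $n'-n\ge d$. Give $\Omega=\Sigma^{-1}$ the Wishart prior $\mathcal W_d(n'-n,I)$. After $k$ observations with scatter matrix $S_k$, the posterior is $\mathcal W_d(n'-n+k,(I+S_k)^{-1})$. Suppose that $y$ is conditionally independent of $\Omega$ given those observations. Given the observations and $y\ne0$,
$$\frac{y^\top\Omega y}{y^\top(I+S_k)^{-1}y}\sim\chi^2_{n'-n+k}.\tag{D.2}$$

*The verifier.* For a dataset $y_1,\dots,y_N$, put $S'=\sum_iy_iy_i^\top$ and $h_i=y_i^\top(I+S')^{-1}y_i$. Accept if, for every $i$,
$$h_i\ge(1-\gamma)\frac d{N'}\qquad\text{and}\qquad y_i^\top\Omega y_i\le h_i\big(N'+(1-3\gamma)d\big).\tag{D.3}$$

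*True samples are accepted.* The marginal density of a true sample is proportional to $\det(I+S')^{-N'/2}$. Given the other points, $y_i$ therefore has density proportional to $(1+y_i^\top V_i^{-1}y_i)^{-N'/2}$, where $V_i=I+\sum_{l\ne i}y_ly_l^\top$. It follows that
$$h_i=\frac{y_i^\top V_i^{-1}y_i}{1+y_i^\top V_i^{-1}y_i}\sim\mathrm{Beta}\Big(\frac d2,\frac{N'-d}2\Big).$$
By chi-square concentration, the first condition in (D.3) fails with probability at most $2e^{-c_\gamma d}$, for some $c_\gamma>0$.

By (D.2) with $k=N$, we have $y_i^\top\Omega y_i/h_i\sim\chi^2_{N'}$. Chernoff's bound gives
$$\mathbb P(\chi^2_{N'}>N'+x)\le\exp\Big(-\frac{x^2}{4(N'+x)}\Big).$$
The second condition therefore fails with probability at most
$$d^{-2(1-3\gamma)^2/(1-\eta/2)+o(1)}=o(d^{-2}).$$
Since $N\le d^2$, a union bound shows that a true sample is accepted with probability $1-o(1)$.

*Amplified samples are rejected.* Remove the $n$ inputs from the output, and let $y$ be the first remaining point. Let $h$ be its value of $h_i$. If the first condition in (D.3) fails at $y$, the output is rejected. Otherwise $y\ne0$, and we put $a=y^\top(I+S_n)^{-1}y$.

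The output contains the input, so $S'\succeq S_n+yy^\top$. This gives $h\le a/(1+a)$, and hence
$$\frac ah\ge1+a\ge1+h\ge1+(1-\gamma)\frac d{N'}.$$
The amplifier sees $\Omega$ only through its input. By (D.2), $y^\top\Omega y/a\sim\chi^2_{n'}$. This variable is $n'+o_{\mathbb P}(d)$, because $\sqrt{n'}=o(d)$. Using $n'/N'\to1$ and $m\le\gamma d$, we obtain
$$\frac{y^\top\Omega y}h\ge n'+(1-\gamma)d-o_{\mathbb P}(d)\ge N'+(1-2\gamma)d-o_{\mathbb P}(d).$$
Thus the probability that $y$ passes both conditions in (D.3) tends to zero.

Averaged over the prior, the acceptance probabilities of true and amplified samples differ by $1-o(1)$. They differ by at least this much for some $\Omega$, which proves $\varepsilon^+\to1$. ∎
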